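# A Sharp Threshold for Community Detection on Evolving Graphs with Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Large networks are stored across many machines and change while they are being observed. An algorithm that cannot afford to copy the graph must decide what to ask about each edge before that edge disappears. We determine how strong the communities have to be for such an algorithm to find them.

We work in the evolving stochastic block model of Anagnostopoulos, Łącki, Lattanzi, Leonardi and Mahdian, with known parameters, any fixed number of communities, and a common expected degree $d$ between $\log^3 n$ and $n/2$. The current graph is spread evenly over $K$ machines. In each step the algorithm receives $b$ bits, each an arbitrary function of one machine's data. Let $\lambda$ be the signal-to-noise ratio, normalized so that the Kesten–Stigum bound for a single snapshot is $\lambda=1$. If $\lambda>1/2$, a polynomial-time algorithm with $b=O(K\log^3 n)$ maintains, after $O(n\log n)$ steps, a clustering with constant expected correlation with the truth. If $\lambda<1/2$, $b=o(d)$ and $K\to\infty$, then no algorithm achieves any fixed positive correlation for exponentially many steps, whatever its memory and running time.

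## 1 Introduction

This paper is about the limits of community detection in the framework of *evolving graphs* [5], where the input keeps changing and can be examined only at a bounded rate. Anagnostopoulos et al. [6] brought clustering into this framework with the *evolving stochastic block model*. In every step about one node draws a new community and a new set of edges. They showed how to maintain the communities with few neighborhood queries, provided that edges inside communities are much more likely than edges between them.

For static graphs, the central question is what happens when the two probabilities are close. There the Kesten–Stigum bound $\lambda=1$ is the threshold for two symmetric communities [20, 22], and it is conjectured to be the threshold for efficient algorithms in general [12]. We ask for the corresponding threshold when the graph evolves and access to it is limited.

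Evolution has two opposite effects. It helps, because a node keeps meeting new nodes during its life. It also hurts, because an edge that has disappeared cannot be consulted again, even if the algorithm later learns what it should have asked. The second effect is absent for an algorithm that copies every edge. We therefore measure the rate of access in bits, and study algorithms whose rate is too low for copying.

### 1.1 Our Contributions

In our model the node pairs are divided evenly among $K$ machines, which hold only the current edges. A *probe* asks one machine an arbitrary yes-or-no question, and the algorithm makes $b$ probes per step. The number of communities is fixed, their sizes and connection probabilities may differ, and they all have the same expected degree $d\in[\log^3 n,n/2]$.

We first give an algorithm that works for every $\lambda>1/2$ with $O(K\log^3 n)$ probes per step. It knows the parameters but has no initial clustering. After $O(n\log n)$ steps its output has constant expected correlation with the current communities. For two symmetric communities and $\lambda<1$, this is below the threshold for a single snapshot.

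Our main result is a matching lower bound. If $\lambda<1/2$, $b=o(d)$, and $K$ is large enough in terms of $\varepsilon$, then no algorithm reaches correlation $\varepsilon$ during $e^{\Omega(n)}$ steps. The bound uses no complexity assumption and allows unlimited memory and computation. In total the algorithm receives far more bits than a snapshot contains.

Thus, when $K\to\infty$, the threshold is
$$2\lambda=1$$
for every number of communities and every bandwidth from $CK\log^3 n$ to $o(d)$. The factor 2 has a simple explanation. When information reaches a node, it can be passed to the $n$ nodes that exist at that moment, and to the $n$ nodes that appear, on average, during the rest of the node's life. It cannot be passed through edges that are already gone. The lower bound shows that no summary of the vanished edges that fits in the bandwidth gets around this.

## 2 Related Work

The closest work is [6], whose evolution model we use. Its algorithms have small error, but they need the ratio of internal to external edge probabilities to exceed a large constant. In our regime this ratio tends to 1.

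Thresholds for other dynamic block models were derived with the methods of statistical physics by Ghasemian et al. [17] and Barucca et al. [8]. In those works the whole history is observed. Wu et al. [26] study local streaming algorithms on a growing block model. For static graphs, Yun et al. [27] consider limited memory, and Basu et al. [9] consider exact recovery from limited queries. Without such limits, exhaustive search works far below the Kesten–Stigum bound when there are many communities [1, 7].

Another line of research proves communication and memory lower bounds for planted problems, including sparse mean estimation [10], tensor PCA [13], and planted bicliques and sparse PCA [15]. These bounds concern a fixed hidden signal and limit the total resources, up to constant or larger factors. Jain et al. [19] show that bounded-memory message passing on trees cannot reach the Kesten–Stigum bound. We do not know of an earlier sharp threshold for bandwidth-limited algorithms on an evolving graph.

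Our algorithm uses self-avoiding paths and color coding, following [4, 18, 20]. The lower bound uses the pinning lemma [21, 23], the correction term of Thouless, Anderson and Palmer [24], and a Gaussian comparison similar to one of van Handel [25]. It also lets the machines announce posterior means until they agree, as in [16].

## 3 Model

There are $n$ nodes. Each node $v$ independently picks a community $\sigma_v\in[k]$ from a distribution $\alpha$ with positive entries. Given these labels, nodes in communities $i$ and $j$ are joined independently with probability
$$p+\sqrt{p(1-p)/n}\;B_{ij},$$
where $B$ is a symmetric matrix. We put $d=np$.

**Evolution model:** As in [6], in every step each node is independently *reassigned* with probability $1/n$. It draws a new label from $\alpha$, and all pairs containing it are resampled. We call the period between consecutive reassignments of a node a *life*. Each life has one label, and two overlapping lives have one edge variable.

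**Query model:** The node pairs are partitioned among $K$ machines, once and for all. After the reassignments of each step, the algorithm makes $b$ adaptive probes. A probe names a machine and a Boolean function, and returns the value of that function on the machine's current edges. The algorithm then reports a partition $\hat C_1,\dots,\hat C_k$. If $C_1,\dots,C_k$ are the current communities, its *advantage* is
$$\frac1n\max_{i,j}\Big|\,|\hat C_i\cap C_j|-\alpha_j|\hat C_i|\,\Big|.$$
A partition that is independent of the labels has advantage $o(1)$. A partition with advantage $\varepsilon$ classifies at most a fraction $\max_j\alpha_j+k\varepsilon$ of the nodes correctly, under any matching of the clusters.

**Assumption 1.** *The parameters $k,\alpha,B$ do not depend on $n$, and they and $p$ are known. Moreover: (i) $\sum_j\alpha_jB_{ij}=0$ for all $i$; (ii) $\log^3n\le d\le n/2$; (iii) every node belongs to at most $2n/K$ pairs of any one machine.*

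Condition (i) says that degrees do not reveal communities. Condition (iii) holds with high probability if the pairs are hashed at random and $K=o(n/\log n)$.

By (i) and the spectral theorem, there are vectors $x(1),\dots,x(k)\in\mathbb R^{k-1}$ and a diagonal matrix $D$ such that
$$\sum_i\alpha_ix(i)=0,\qquad \sum_i\alpha_ix(i)x(i)^{\top}=I,\qquad B_{ij}=x(i)^{\top}Dx(j).$$
Order the coordinates so that $\mu=D_{11}$ has the largest absolute value. The *signal-to-noise ratio* is $\lambda=\mu^2$. For $k$ symmetric communities,
$$\lambda=\frac{n(p_{\rm in}-p_{\rm out})^2}{k^2p(1-p)}.$$
We write $x_v=x(\sigma_v)$. For the indicator $A_e$ of an edge $e=uv$, let
$$W_e=\frac{A_e-p}{\sqrt{p(1-p)}},\qquad \theta_e=\mathbb E[W_e\mid\sigma]=\frac{x_u^\top Dx_v}{\sqrt n}.$$
The Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive constants that depend only on $\alpha$ and $B$.

**Discussion:** A probe is more flexible than the neighborhood query of [6], but its answer is shorter. A budget of $o(d)$ bits per step is less than one full neighborhood, so our lower bound does not apply to algorithms that download a neighborhood in every step. It also matters that the machines keep no history. Our positive result gives correlation with the communities, not vanishing error, and we do not treat $\lambda=1/2$.

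## 4 Algorithms and Main Results

This section states the results and explains the ideas. The proofs are in the appendices.

### 4.1 Detecting Reassignments

We first reduce to the case in which the algorithm knows which nodes have been reassigned, though not their new labels.

**Lemma 1.** *Suppose that Assumption 1 holds. With $O(K\log^3n)$ probes per step, one can find the set of nodes reassigned in any given step with probability $1-O(n^{-3})$.*

The proof applies group testing to fingerprints of induced subgraphs.

### 4.2 Clustering Algorithm

The algorithm repeatedly amplifies the correlation between a vector $y$ and the labels. It has constant parameters $\tau,J,\ell,T$.

A *slot* consists of $\lceil\tau n\rceil$ steps. In every slot each node is *read* once, always in the same order, with $O(1)$ nodes per step. A *phase* consists of $T$ slots. Take $q=2\ell^2$ disjoint color classes of $\lfloor n/q\rfloor$ nodes. The first two classes are read at the same steps, and they alternate as the *sources* and the *targets* of successive phases.

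A *timed path* consists of nodes $v_0,\dots,v_\ell$ and slots $J=t_1<\dots<t_\ell=T$. Here $v_0$ is a source, $v_\ell$ is a target, and the other nodes have distinct colors among the remaining $q-2$. Let $s_i$ be the step at which $v_i$ is read in slot $t_i$. Let $s_0$ be the step before the phase and $s_{\ell+1}$ its last step. The path is *valid* if:

1. for $0\le i\le\ell$, node $v_i$ is not reassigned in $(s_i,s_{i+1}]$;
2. for $i\ge1$, node $v_i$ is reassigned in $(s_0,s_i]$;
3. for $i\ge2$ with $t_i>t_{i-1}+1$, node $v_i$ is reassigned in $(s_i-\lceil\tau n\rceil,s_i]$.

The second condition ensures that the path uses only edges created in this phase. The third allows the path to wait only for a node that has just appeared.

The *weight* of a valid path is $\prod_{i=1}^\ell\mu W_{v_{i-1}v_i}/\sqrt n$, with the $i$th factor evaluated at step $s_i$. Let $\Gamma$ be $(\lambda/n)^\ell$ times the expected number of valid paths from a given source. A phase maps a vector $y$ on the sources to the vector
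$$y'_v=\Gamma^{-1/2}\sum_{\text{valid paths ending at }v}y_{v_0}\cdot\text{weight}$$
on the targets. Let $S=n^{-1/2}\sum_uy_ux_u$ at the start of the phase, and define $S'$ in the same way from $y'$ at its end.

**Lemma 2.** *Suppose that Assumption 1 holds and $\lambda>1/2$. The parameters can be chosen so that $2\le\Gamma\le C$ and, conditionally on everything before the phase,*
$$\mathbb ES'=\sqrt\Gamma\,(D/\mu)^\ell S,\qquad \mathbb E|S'-\mathbb ES'|^2\le\frac{C|y|^2}n,\qquad \mathbb E|y'|^2\le\Big(1+\frac C{\sqrt d}\Big)|y|^2+C|S|^2.$$

Starting from a single node and running $O(\log n)$ phases gives the following result.

**Theorem 3.** *Suppose that Assumption 1 holds and $\lambda>1/2$. For large $n$ there is an algorithm that uses $O(K\log^3n)$ probes and polynomial time per step, and has expected advantage at least $c$ at every step after the first $Cn\log n$.*

### 4.3 Lower Bound

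**Theorem 4.** *Suppose that Assumption 1 holds, $\lambda<1/2$ and $b=o(d)$. For every $\varepsilon>0$ there are $K_0$ and $c_0>0$ with the following property. If $K\ge K_0$ and $n$ is large, then for every algorithm, with probability at least $1-e^{-c_0n}$, the advantage is at most $\varepsilon$ at all of the first $e^{c_0n}$ steps. This holds even if the algorithm is told all reassignment times in advance.*

The proof has three parts. First, we bound what a machine can reveal in few bits by a quadratic form in its posterior mean. Second, we give each node a weight that increases with its remaining lifetime, and use these weights to build a potential that decreases when $2\lambda<1$. This controls a window of $O(n)$ steps. Third, we find a part of the window across which almost no information passes, and start the next window there. Errors therefore do not accumulate.

**Corollary 5.** *Suppose that Assumption 1 holds, $K\to\infty$ and $CK\log^3n\le b=o(d)$. Expected advantage bounded away from zero is attainable after $O(n\log n)$ steps if $\lambda>1/2$. It is not attainable within $e^{o(n)}$ steps if $\lambda<1/2$.*

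## A Analysis of the Algorithm

**Proof of Lemma 1.** Choose $C\log^2n$ random sets, each containing every node independently with probability $1/\log n$. For each set, every machine reports in each step the same $C\log n$ random parities of its edge variables inside the set. Comparing consecutive steps shows which induced subgraphs have changed. Declare a node reassigned if all sets containing it have changed.

Each of the following statements fails with probability $O(n^{-3})$. The parities detect every changed subgraph. At most $\log n$ nodes are reassigned. Every other node lies in a set that avoids them, since each set does so with probability at least $c/\log n$. Every set containing a reassigned node changes, since the probability that it does not is $e^{-\Omega(d/\log n)}$. ∎

**Proof of Lemma 2.** The conditions for validity concern different nodes or disjoint time intervals, except that condition 3 implies condition 2. Hence a timed path is valid with probability at least $c(\tau,J)(1-o(1))\prod_{i=2}^\ell p_{t_i-t_{i-1}}$, where
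$$p_1=(1-e^{-J\tau})e^{-2\tau},\qquad p_j=(1-e^{-\tau})e^{-(j+1)\tau}\quad(j\ge2).$$
As $J\to\infty$ and then $\tau\to0$, the sum $\sum_{j\le J}p_j$ tends to 2. Fix $\tau$ and $J\ge2$ with $\kappa_0:=\lambda\sum_{j\le J}p_j>1$. There are at least $n^\ell/(4q)$ node sequences from each source. By averaging over the final slot, some $T\le\ell J$ gives
$$\Gamma\ge c(\tau,J)\,\kappa_0^{\ell-1}/\ell^3.$$
This is at least 2 for large $\ell$. Once the parameters are fixed, $\Gamma\le C$.

On a valid path the labels of $v_1,\dots,v_\ell$ are fresh, and so are all the edges. Given validity, the mean of the weight times $x_{v_\ell}$ is therefore $(\mu/n)^\ell D^\ell x_{v_0}$. This proves the formula for $\mathbb ES'$.

For the second moments, expand over pairs of timed paths. Node-disjoint paths are independent and have different targets, so they contribute neither to the variance of $S'$ nor to $|y'|^2$.

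Consider two intersecting valid paths that together use $e$ distinct edge variables and $f$ nodes other than sources. Given the labels, an edge used once has mean $O(n^{-1/2})$, and an edge used twice has second moment $1+O(d^{-1/2})$. So the product of the two weights has mean $O(n^{-e})$. The product of their means obeys the same bound. There are $O(1)$ intersection patterns, each with $O(n^f)$ choices of the nodes other than sources.

*Different sources $u\ne u'$.* The union is connected, so $e\ge f+1$. Each first edge is used once. The term therefore has the form $y_uy_{u'}x_u^\top\Psi x_{u'}$, where $\|\Psi\|=O(n^{-f-1})$ and $\Psi$ does not depend on $u,u'$. Summing first over $u\ne u'$ and then over the other nodes gives $O(|S|^2+|y|^2/n)$.

*Equal sources.* Now $e\ge f$, so the total is $O(|y|^2)$. Since $|S|^2\le C|y|^2$, the two cases prove the variance bound.

Suppose in addition that the targets are equal. The terms with $e>f$ give $O(|y|^2/n)$. If $e=f$, the union is a tree, so the paths use the same nodes and the same lives. They also use the same slots: at the first difference, condition 3 would force different lives. These diagonal terms contribute $(1+O(d^{-1/2}))|y|^2$, by the definition of $\Gamma$. ∎

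**Proof of Theorem 3.** A *run* starts with $y_u=\sqrt n$ at one fixed source $u$, and $y=0$ elsewhere. It lasts $j_*=\lfloor\log_\Gamma n\rfloor$ phases. Condition on the state at its start, and let
$$a_j=\mathbb E\big[\,|y|^2/n+\Gamma^{-j}|S|^2\,\big]$$
after $j$ phases. Lemma 2 gives
$$a_{j+1}\le\big(1+Cd^{-1/2}+C\Gamma^j/n+C\Gamma^{-j}\big)a_j,$$
so $a_{j_*}\le C$.

Write $\chi_v$ for the first coordinate of $x_v$. With probability at least $\min_i\alpha_i$, we have $|\chi_u|\ge1$ at the start. In that case the final vector satisfies $|\mathbb E\langle y,\chi\rangle|\ge cn$ and $\mathbb E|y|^2\le Cn$.

Clip the entries of $y$ to $[-\Theta,\Theta]$. This changes $\langle y,\chi\rangle$ by at most $C|y|^2/\Theta$, so the first bound survives for a large constant $\Theta$. Put $v$ in $\hat C_1$ with probability $(1+y_v/\Theta)/2$, and otherwise in $\hat C_2$. Then
$$\Big|\mathbb E\Big[\sum_{v\in\hat C_1}\chi_v-\sum_{v\in\hat C_2}\chi_v\Big]\Big|\ge cn.$$
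During the next phase this expectation shrinks by at most a constant factor. The expression inside it is bounded in absolute value by $Cn$ times the advantage. We start a run in every phase and report the latest completed one.

To compute $y'$, store the sum over valid partial paths for each endpoint, slot and set of used colors. When a node is read, each of its $O(1)$ new sums is a linear function of its current row of $W$. The coefficients are known by Lemma 1, which succeeds throughout a run with probability $1-o(1)$. Each machine sends its share of the sum. Magnitudes and rounding errors grow by at most $n^{O(\log n)}$ over a run, so $O(\log^2n)$ bits per number suffice. There are $O(\log n)$ simultaneous runs. ∎

## B Proof of the Lower Bound

### B.1 Reduction to One Window

Choose $\gamma\in(0,1/4)$ with
$$\lambda(2+\gamma)\le(1-\gamma)(1-3\gamma),$$
and a small $\tau$, depending only on $\gamma$, with $1/\tau$ an integer. Next choose a large integer $w$, and put $\kappa=e^{-w/4}$. Finally take $K$ large in terms of $w$. By merging machines, we may assume that $K$ is a constant and that Assumption 1(iii) holds with $4n/K$. We also fix the algorithm's coins.

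Asymptotic notation may depend on $w$ and $K$, but $C$ and $c$ do not. A vector is *bounded* if its entries are $O(1)$. An event holds *overwhelmingly* if it has probability $1-e^{-\Omega(n)}$. For an inequality with a term $o(n)$, this means that it holds overwhelmingly with $\delta n$ for every fixed $\delta>0$.

**Epochs.** Divide time into *epochs* of $\lceil\tau n\rceil$ steps. A life is *present* in every epoch that it meets. A pair of lives is present when both are. If such a pair has no edge variable, we add an independent one with the law prescribed by the two labels. It is placed on the machine of its node pair, or on machine 1 if the two nodes coincide. The algorithm ignores these variables. We write $F^a$ for the part of a set of pairs $F$ held by machine $a$.

A life is *short* if it is present in at most $w/\tau$ epochs, and *long* otherwise. For epoch $t$, define:

- $V_t$, the short lives that are present, and $N_t=V_t\setminus V_{t-1}$;
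- $E_t$, all pairs in $V_t$, and $O_t=E_t\cap E_{t-1}$;
- $h_t(v)$, which is $\tau$ times the number of epochs from $t$ onward in which $v$ is present.

For each epoch, overwhelmingly,
$$|V_t|\le2n,\qquad\sum_{v\in V_t}(1+h_t(v))\le(2+\gamma)n,\qquad\sum_{v\in N_t}(1+h_t(v))\le(2+\gamma)\tau n,\tag{1}$$
where the last bound excludes the very first epoch. Also, at most $e^{-w/2}n$ long lives are present, and each $E_t^a$ has maximum degree at most $Cn/K$.

Indeed, in expectation $(1+\tau+o(1))n$ lives are present and $(\tau+o(1))n$ begin. Each has mean $h_t$ at most $1+2\tau$, and is long with probability at most $Cwe^{-w}$. All the quantities above are sums over nodes of independent variables with bounded exponential moments, so Chernoff bounds apply. From now on we fix reassignment times for which these bounds hold over $e^{\Omega(n)}$ epochs.

**Exposure.** Let $P_\sigma$ be the law of the edges given the labels, and let $Q$ make all edges independent with probability $p$. For a transcript $\pi$ and a set of pairs $F$, define
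$$X(\pi,F)=\log\frac{P_\sigma(\pi\mid\text{edges outside }F)}{Q(\pi\mid\text{edges outside }F)},\qquad\Lambda(F)=\sum_{e\in F}\log(1+\theta_eW_e).$$
We call $X(\pi,F)$ the *exposure* of $F$. It has two basic properties.

First, it is *additive* over disjoint sets such that no probe involves more than one of them. This is because the edge values consistent with $\pi$ then form a product set. In particular, exposure is additive over machines, and $X(\pi,F^a)$ changes only when machine $a$ answers.

Second, it is *monotone*. If $\pi$ is a function of $\pi'$, then $\mathbb E\,e^{X(\pi,F)-X(\pi',F)}=1$. Hence $X(\pi,F)\le X(\pi',F)+o(n)$ overwhelmingly. Since $\mathbb E[e^{\Lambda(F)}\mid\sigma]=\prod_{e\in F}(1+\theta_e^2)$, it follows that overwhelmingly
$$-o(n)\le X(\pi,F)\le\Lambda(F)+o(n)\le C|F|/n+o(n).\tag{2}$$

**Windows.** Group the epochs into *blocks* of $w/\tau$. Let $Y_j$ be the pairs of short lives that are present only in block $j$. Let $X_j$ be their exposure at the end of that block; it does not change afterward. Put $Y_0=\emptyset$ and $X_0=0$.

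A *window* consists of the $w^3$ blocks after some block $j\ge0$. To study it, renumber so that $j=0$ and the window starts with epoch 1. Set $O_1=\emptyset$. Taking unions over the epochs of the window, let
$$V=\bigcup_tV_t,\qquad E=Y_0\cup\bigcup_tE_t.$$
Let $Z$ be the pairs between $V$ and long lives that are present in block 0 or in the window.

No life in $V$ begins before block 0. Hence every pair that touches $V$ and appears by the end of the window lies in $E\cup Z$. We condition on all other pairs that appear by then, and on all labels outside $V$. This fixes the transcript before block 0, and leaves the labels in $V$ independent with law $\alpha$.

We reveal the edges in $Z$ for free, as the beginning of the transcript. Then
$$L:=\log\frac{P_\sigma(\pi)}{Q(\pi)}=\Lambda(Z)+\sum_aX(\pi,E^a).$$
Since $|Z|\le Cw^4e^{-w/2}n^2$, we have $\Lambda(Z)\le\kappa n$ overwhelmingly.

**Proposition 6.** *Overwhelmingly, and uniformly over windows, algorithms and the conditioning, $X_0\le\kappa n$ implies:*

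*(a) $L\le Cw\kappa n$ at the end of the window;*

*(b) $\sum_{j=1}^{w^3}X_j\le Cw^2\kappa n$.*

**Proof of Theorem 4.** Under $Q$ the transcript is independent of the labels in $V$. For large $w$, long lives contribute at most $\varepsilon/2$ to the advantage. By Hoeffding's inequality, the advantage at a given step of the window exceeds $\varepsilon$ with probability at most $2k^2e^{-\varepsilon^2n/2}$ under $Q$. Under the true law, the probability that this happens together with (a) is larger by a factor of at most $e^{Cw\kappa n}$. For large $w$ it is still exponentially small.

By (b), some block $j$ of the window has $X_j\le\kappa n$, and the next window can start after it. The hypothesis holds at the beginning of the process. A union bound over $e^{c_0n}$ windows, for small $c_0$, finishes the proof. ∎

### B.2 Random Quadratic Forms

For a set $F$ of pairs in $V$ and for $y\in(\mathbb R^{k-1})^V$, define
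$$H_F(y)=\frac1{\sqrt n}\sum_{uv\in F}W_{uv}\,y_u^\top Dy_v-\frac1{2n}\sum_{uv\in F}\big(|Dy_u|^2+|Dy_v|^2\big),$$
$$T_F(y)=\frac1n\sum_{uv\in F}|y_u||y_v|\big(|y_u|+|y_v|\big).$$
We write $H_F(y,y')$ for the associated symmetric bilinear form. Let $G_e=W_e-\theta_e$, and let $H_F^\circ$ be $H_F$ with $G$ in place of $W$. The symmetric matrices of these variables, restricted to $F$, are $W_F$ and $G_F$.

In this subsection the labels are fixed. The $G_e$ are then independent and centered, with variance $1+O(d^{-1/2})$ and $|G_e|\le C/\sqrt p$. The letters $g,\xi$ denote arrays of independent standard Gaussians.

**Lemma 7.** *(i) Let $f$ be a maximum of $e^{O(n)}$ affine functions of $(G_e)_{e\in F}$ with linear coefficients $O(n^{-1/2})$, or an average of such maxima. Then $f(G)\le\mathbb Ef(g)+o(n)$ overwhelmingly.*

*(ii) Let $y$ range over $e^{O(n)}$ bounded vectors in $\mathbb R^V$, and put $s_v(y)=\frac1n\sum_{u:uv\in F}y_u^2$. For a fixed real $\omega$ and any function $\psi$,*
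$$\mathbb E\max_y\Big\{\frac\omega{\sqrt n}\sum_{uv\in F}g_{uv}y_uy_v-\psi(y)\Big\}\le\mathbb E\max_y\Big\{\omega\sum_vg_v\sqrt{s_v(y)}\,y_v-\psi(y)\Big\}+o(n).$$

*Proof.* (i) Reveal the variables one at a time. The resulting martingale has increments $O(d^{-1/2})$ and total conditional variance $O(n)$. Freedman's inequality [14] bounds the probability of a deviation $\delta n$ by $e^{-\Omega(n)}$.

To compare the means, replace the maximum by $\Theta^{-1}\log\sum e^{\Theta(\cdot)}$, at cost $O(n/\Theta)$. Its second and third derivatives in one variable are $O(\Theta/n)$ and $O(\Theta^2n^{-3/2})$. Replacing the variables by Gaussians one at a time, as in [11], costs $O(\Theta^2n/\sqrt d)$. Let $\Theta\to\infty$ slowly.

(ii) The adjacency matrix of $F$, divided by $n$, has Frobenius norm $O(1)$. So only $O(\delta^{-2})$ of its singular values exceed $\delta$. We can therefore split the vectors into boundedly many classes, on each of which $s(y)$ is within $O(\delta\sqrt n)$ of a fixed nonnegative vector $\bar s$. The maximum over a class has variance $O(n)$, so it suffices to treat one class.

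For $y,y'$ in the class, with squares taken entrywise,
$$\frac1n\sum_{uv\in F}(y_uy_v-y'_uy'_v)^2=\sum_v(y_v-y'_v)^2\,s_v\Big(\frac{y+y'}2\Big)+\frac14\big\langle y^2-y'^2,\,s(y)-s(y')\big\rangle.$$
By convexity of $s_v$, this is at most $\sum_v(y_v-y'_v)^2\bar s_v+O(\delta n)$.

The Sudakov–Fernique inequality [3, Theorem 2.2.3] says that, of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected maximum. Compare with $\omega\sum_vg_v\sqrt{\bar s_v}\,y_v-\psi(y)$, adding for each $y$ an independent Gaussian of variance $O(\delta n)$. The added variables cost $O(\sqrt\delta\,n)$, and so does replacing $\bar s$ by $s(y)$. Let $\delta\to0$. ∎

We use two consequences of this proof. First, part (i) applied to sign vectors gives $|y^\top G_Fy'|=O(n^{3/2})\|y\|_\infty\|y'\|_\infty$. Rounding to a fine grid thus extends the bounds below to all bounded vectors. Second, $s(y)$ takes boundedly many values up to a small error. The law of large numbers therefore holds uniformly in $y$ for sums whose bounded coefficients are continuous functions of $s_v(y)$.

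**Lemma 8.** *Let $F$ have maximum degree at most $\zeta n$, for a fixed $\zeta\le2$. Overwhelmingly, all bounded $y,y'\in\mathbb R^V$ satisfy*
$$n^{-1/2}|y^\top W_Fy'|\le C\sqrt\zeta\,|y||y'|+o(n),$$
*and the same holds for $G_F$.*

*Proof.* Use Lemma 7 with $\omega=\pm\zeta^{-1/2}$ and $\psi(y)=|y|^2$. We have $\omega g_v\sqrt{s_v}\,y_v\le(y_v^2+\omega^2g_v^2s_v)/2$ and $\sum_vs_v\le\zeta|y|^2$. This proves the bound for $G_F$ and $y=y'$. Polarize with the vectors $\Theta y\pm y'/\Theta$, for $\Theta$ in a large finite set. Finally, $n^{-1/2}\|W_F-G_F\|\le C\zeta$. ∎

The next lemma is where $2\lambda<1$ is used. Let $\alpha_*=\min_i\alpha_i$ and $\beta=\min(\gamma,\alpha_*/4)/(w+1)$. For $U\subseteq V_t$, put
$$c_v=\begin{cases}1-\beta(1+h_t(v))&v\notin U,\\ \alpha_*/4&v\in U,\end{cases}\qquad R_U(y)=\frac12\sum_{v\in V_t}c_v|y_v|^2+\frac\beta2(1-2\gamma)|y|^2.$$

**Lemma 9.** *The following bounds hold overwhelmingly, for all bounded $y$ on $V_t$ and all $U\subseteq V_t$ with $|U|\le\kappa^{1/4}n$.*

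*(i) For a fixed $F\subseteq E_t$, we have $H_F^\circ(y)\le R_U(y)+o(n)$.*

*(ii) Let $t\ge2$. Let $\bar m$ be a bounded vector on $V_t$ that vanishes on $N_t$ and is a function of the edges outside $E_t\setminus O_t$. If $\langle y,\bar m\rangle=o(n)$ in each of the $k-1$ coordinates, then*
$$H^\circ_{E_t}(y)+\frac1{\sqrt n}\sum_{v\in N_t,\,u\in V_t\setminus N_t}G_{uv}\,y_v^\top D\bar m_u-\frac{|N_t|}{2n}|D\bar m|^2\le R_U(y)+\frac\beta2(1-2\gamma)\tau|\bar m|^2+o(n).$$

*Proof.* Both inequalities are sums over coordinates. So let $y$ and $\bar m$ be scalar-valued, and replace $D$ by a number $\omega$ with $\omega^2\le\lambda$. In (i), set $\bar m=0$. Put $f=\omega^2|\bar m|^2/n$. We bound the maximum, over $y$ and $U$, of the left side minus the right side.

In (ii) we must first remove the dependence of $\bar m$ on the old edges. If $|\bar m|^2\le\delta n$, the terms involving $\bar m$ are $O(\sqrt\delta\,n)$ by Lemma 8, and (i) suffices. Otherwise condition on all edges outside $E_t\setminus O_t$, and make the remaining variables Gaussian by Lemma 7(i).

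With $e=\bar m/|\bar m|$, the Gaussian block between $N_t$ and $V_t\setminus N_t$ can be written as $g+(\xi-ge)e^\top$. Since $\langle y,e\rangle=o(\sqrt n)$, we may replace it by $g$ in the quadratic form at cost $o(n)$. Up to a sign, the linear term becomes $\sqrt f\sum_{v\in N_t}\xi_vy_v$. Now drop the orthogonality constraint. The expected maximum depends on $\bar m$ only through $f$, which we round to a fixed grid. A second use of Lemma 7(i) makes the old variables Gaussian too.

In both cases, Lemma 7(ii) now replaces the left side by $\sum_v(\eta_vy_v-\varsigma_v/2)$, where
$$\eta_v=\omega g_v\sqrt{s_v(y)}+\sqrt f\,\xi_v\mathbf 1_{v\in N_t},\qquad\varsigma_v=\omega^2s_v(y)+f\,\mathbf 1_{v\in N_t}.$$
Use $\eta_vy_v\le c_vy_v^2/2+\eta_v^2/(2c_v)$ and $s_v(y)\le|y|^2/n$. By Cauchy–Schwarz and the Gaussian fourth moment,
$$\sum_{v\in U}\eta_v^2/c_v\le C\kappa^{1/8}\big(|y|^2+|\bar m|^2\big)+o(n).$$
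By the uniform law of large numbers and (1), the other terms, apart from $\frac12\sum_vc_vy_v^2$, total at most
$$\frac\beta{2(1-\gamma)}\sum_v(1+h_t(v))\,\varsigma_v+o(n)\le\frac\beta2\cdot\frac{\lambda(2+\gamma)}{1-\gamma}\big(|y|^2+\tau|\bar m|^2\big)+o(n).$$
The middle factor is at most $1-3\gamma$. For large $w$ we have $C\kappa^{1/8}\le\beta\gamma\tau/2$, which completes the proof. ∎

### B.3 What a Machine Can Reveal

Suppose that Proposition 6 fails. Then, along a sequence of instances, its failure event has probability $e^{-o(n)}$. Let $\nu$ be the law of the labels and edges conditioned on this event. In particular, $X_0\le\kappa n$ under $\nu$. We show that (a) and (b) have $\nu$-probability $1-o(1)$, which is a contradiction.

We extend the execution with the help of an oracle that sees all labels and edges. There are boundedly many *rounds*. In each round the oracle first announces the labels of $o(n)$ lives. It then uses $O(\log n)$ bits to name an action. An action lets a machine publish a bounded vector, performs a specified number of the algorithm's next probes, or does nothing. The algorithm ignores the extra messages. Published vectors are rounded to multiples of $n^{-3}$; we suppress this rounding, which changes the quantities below by $o(1)$.

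We call the oracle's announcements the *advice*. For each fixed advice string the extended execution is a deterministic procedure, and exposures refer to this procedure. There are $e^{o(n)}$ advice strings. Consequently, anything that holds overwhelmingly for each fixed advice string has $\nu$-probability $1-o(1)$. From now on, $o(n)$ is meant in $\nu$-probability.

Let $\mathcal F_r$ be generated by the transcript and the advice, through the labels announced in round $r$. We call $\mathcal F_r$ and the fields $(\mathcal F_r,W_R)$ *pinned*, where $R$ ranges over a bounded list containing the sets used below. Put
$$\delta_n=(b+\log n)/d=o(1).$$
We can choose at most $\lceil\sqrt{\delta_n}\,n\rceil$ lives in each round so that every pinned field $\mathcal A$ satisfies
$$\mathbb E_\nu\|\mathrm{Cov}_{\mathcal A}\|_{\rm F}^2=O\big(n/\sqrt{\delta_n}\big).\tag{3}$$
Here $\mathrm{Cov}_{\mathcal A}$ is the conditional covariance matrix of the indicators $\mathbf 1_{\sigma_v=i}$.

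This is the pinning lemma [21, 23]. For completeness, reveal the labels of $j$ random lives, with $j$ uniform below $j_0$. The conditional mutual information between two further random labels has mean at most $(\log k)/j_0$, because the conditional entropies telescope. Pinsker's inequality gives (3) on average. Summing over the bounded list of fields, we can fix one choice that works for all of them.

**Lemma 10.** *Let $\mathcal A$ be pinned and $z=\mathbb E_\nu[x\mid\mathcal A]$.*

*(i) Let $f_v,f'_v:[k]\to\mathbb R$ be bounded and $\mathcal A$-measurable. In the sums $\sum_vf_v(\sigma_v)$ and $\frac1n\sum_{uv\in F}f_u(\sigma_u)f'_v(\sigma_v)$, each factor can be replaced by its conditional mean at cost $o(n)$.*

*(ii) Let $F$ have maximum degree at most $2n$. If $W_F$ and a bounded vector $y$ are $\mathcal A$-measurable, then both terms of $H_F(x-z,y)$ are $o(n)$.*

*Proof.* By (3), $\mathrm{Cov}_{\mathcal A}$ has operator norm $o(n)$. So the first sum has conditional variance $o(n^2)$. For the second, apply the adjacency matrix of $F$ to a centered vector. The result has conditional mean-square norm $o(n^3)$, and Cauchy–Schwarz gives (i).

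For (ii), the only difficulty is that $n^{-1/2}W_FDy$ need not be bounded. By Lemma 8 its $\ell_1$ norm is $O(n)$, so $O(n/\Theta)$ entries exceed $\Theta$ in absolute value. By Lemma 8 again, these entries have $\ell_1$ norm $O(n/\sqrt\Theta)+o(n)$. Apply (i) to the other entries and let $\Theta\to\infty$. ∎

The following lemma is where the bandwidth limit is used. Write $\hat H_F=H_F+CT_F$ for a suitable constant $C$.

**Lemma 11.** *Let $F\subseteq R\subseteq E^a\setminus Y_0$, where $R$ has maximum degree at most $2n$. Let $z=\mathbb E_\nu[x\mid\mathcal F_r,W_R]$. Then the transcript $\pi$ in round $r$ satisfies*
$$X\big(\pi,(E^a\setminus R)\cup F\big)\le X(\pi,E^a\setminus R)+\hat H_F(z)+o(n).$$
*This remains true after machine $a$ publishes $z$, or a restriction of it.*

*Proof.* Publishing $z$ does not change the exposure on the right. By monotonicity we may assume that $\pi$ includes $z$. Let $\mathcal G$ consist of $\pi$, the advice through $\mathcal F_r$, and $W_{R\setminus F}$. Let $\Delta$ be the exposure on the left minus the exposure on the right. For fixed advice, Bayes' rule gives
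$$\frac{P_\sigma(W_F\mid\mathcal G)}{Q(W_F\mid\mathcal G)}=e^{\Lambda(F)-\Delta}.$$

Order $F$, and put
$$J_e=\mathbb E_\nu[W_e\mid\mathcal G,W_{<e}],\qquad\theta'_{uv}=n^{-1/2}(x_u-z_u)^\top D(x_v-z_v).$$
For fixed $\mathcal G$ and $\sigma$, the expression
$$\tilde\nu(W_F)=\nu(W_F\mid\mathcal G)\prod_{e\in F}\frac{1+\theta'_eW_e}{1+\theta'_eJ_e}$$
is a probability distribution. Markov's inequality under $\nu$ gives $Q(W_F\mid\mathcal G)\le e^{o(n)}\nu(W_F\mid\mathcal G)$. Markov's inequality under $P_\sigma$, for each fixed advice string, gives $\tilde\nu(W_F)\le e^{o(n)}P_\sigma(W_F\mid\mathcal G)$. Therefore
$$\Delta\le\sum_{e\in F}\big[\log(1+\theta_eW_e)-\log(1+\theta'_eW_e)\big]+\sum_{e\in F}\theta'_eJ_e+o(n).\tag{4}$$

We first bound the last sum. The relative entropy of $\nu$ with respect to $\alpha^V\otimes Q$ is at most $o(n)+\mathbb E_\nu\Lambda(E\cup Z)=O(n)$. Apart from $Z$, the transcript and advice contain $O(nb+n\log n)$ bits. So the expected relative entropy of $\nu(W_F\mid\mathcal G)$ with respect to the product law $Q$ is $O(nb+n\log n)$. The chain rule and Pinsker's inequality give
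$$\mathbb E_\nu\|J\|_{\rm F}^2=O(\delta_nn^2),$$
where we view $J$ as a symmetric matrix.

The sum is at most $n^{-1/2}(x-z)^\top|J\otimes D|\,(x-z)$, where $|\cdot|$ here is the matrix absolute value. This is nonnegative, and its mean given $(\mathcal F_r,W_R)$ is at most $Cn^{-1/2}\|J\|_{\rm F}\|\mathrm{Cov}\|_{\rm F}$. By (3) and Cauchy–Schwarz, its expectation is $O(\delta_n^{1/4}n)=o(n)$.

Now expand the logarithms in (4). We have $|\theta_eW_e|,|\theta'_eW_e|=O(d^{-1/2})$ and
$$W_e^2=1+(1-2p)W_e/\sqrt{p(1-p)}.$$
With Lemma 8, the first sum in (4) becomes
$$\sum_e(\theta_e-\theta'_e)W_e-\frac12\sum_e(\theta_e^2-\theta_e'^2)+O(n/\sqrt d).$$
By Lemma 10(ii), its first term is $n^{-1/2}\sum_{uv\in F}W_{uv}z_u^\top Dz_v+o(n)$.

Let $\Sigma_v$ be the conditional mean of $x_vx_v^\top$. By Lemma 10(i), in the second term we may replace $n(\theta_{uv}^2-\theta_{uv}'^2)$ by
$$z_u^\top D\Sigma_vDz_u+z_v^\top D\Sigma_uDz_v-(z_u^\top Dz_v)^2.$$
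The conditional probability of label $i$ at $v$ is $\alpha_i(1+\langle z_v,x(i)\rangle)$. Hence $\|\Sigma_v-I\|\le C|z_v|$, and the lemma follows. ∎

We also need a lower bound on $L$. For $y$ in the convex hull of the $x(i)$, let
$$\varphi(y)=\sum_i\alpha_iu_i\log u_i,\qquad u_i=1+(1-\rho)\langle y,x(i)\rangle,$$
where $\rho=c/w$ is small enough. Then $\varphi$ and its gradient vanish at 0, and $c|y|^2\le\varphi(y)\le C|y|^2$. Its gradient is bounded, and its Hessian is $(1-\rho)^2\sum_i\alpha_ix(i)x(i)^\top/u_i$. Therefore
$$\nabla^2\varphi\succeq\tfrac12\alpha_*I\ \text{ everywhere},\qquad\nabla^2\varphi\succeq(1-\beta\gamma)I\ \text{ for }|y|\le\rho.\tag{5}$$

**Lemma 12.** *Let $m$ be determined by the transcript and the advice. Suppose that on each of boundedly many fixed parts of $V$, it is either zero or the conditional mean of $x$ given a pinned field. Then $\sum_v\varphi(m_v)\le L+o(n)$.*

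*Proof.* For fixed advice, $e^{-L}\prod_v(1+(1-\rho)\langle m_v,x_v\rangle)$ has mean 1, because under $Q$ the labels are independent of the transcript. So
$$\sum_v\log\big(1+(1-\rho)\langle m_v,x_v\rangle\big)\le L+o(n).$$
By Lemma 10(i), we may replace each summand by its conditional mean $e_v$. Jensen's inequality gives $0\le\varphi(m_v)=(1-\rho)e_v+\rho\sum_i\alpha_i\log u_i\le(1-\rho)e_v$. ∎

### B.4 Proof of Proposition 6(a)

We write $\lesssim$ for an inequality that holds with $\nu$-probability $1-o(1)$ up to an additive error $C(w)K^{-1/2}n$. We call such errors *negligible*. Since $K$ is chosen after $w$, they are as small a multiple of $\kappa n$ as we wish.

**The extended execution.** We process the epochs in order, counting the probes of block 0 as part of epoch 1. In round $r$ of epoch $t$, let
$$m_r=\mathbb E_\nu[x\mid\mathcal F_r],\qquad m_r^a=\mathbb E_\nu[x\mid\mathcal F_r,W_{E_t^a}],$$
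both restricted to $V_t$. Machine $a$ *agrees* if $|m_r^a-m_r|^2\le K^{-6}n$. Let $i_r$ be the first machine that does not agree, or $K+1$ if all agree. The action is chosen as follows.

- If $i_r\le K$, machine $i_r$ publishes $m_r^{i_r}$.
- If all agree and the epoch has probes left, a *batch* of them is performed. It stops when $L$ has grown by $K^{-1/2}n$ or the epoch's probes run out.
- Otherwise the epoch ends, and we set $m^{(t)}=m_r$.

By (2), the exposure of one machine always lies between $-o(n)$ and $C(w)n/K$. So every action changes $L$ negligibly. By monotonicity, the same is true of the total exposure of any set of machines.

For $r\le r'$ in one epoch and a bounded $\mathcal F_r$-measurable $y$, Lemma 10 gives
$$\langle m_{r'}-m_r,y\rangle=o(n).\tag{6}$$
In the same way, if machine $a$ publishes in round $r$, then
$$|m_{r+1}|^2\ge|m_r|^2+|m_r^a-m_r|^2-o(n).\tag{7}$$
Since $|m_r|^2$ and $L$ are $O(n)$, a bounded number of rounds completes the window with $\nu$-probability $1-o(1)$. Our estimates hold for all rounds simultaneously, so they also apply to randomly selected rounds.

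In epoch $t$, let $\bar m=\bar m^{(t)}$ be $m^{(t-1)}$ restricted to $V_t$, with zeros on $N_t$. In epoch 1 let $\bar m=0$. Relation (6) also holds with $\bar m$ in place of $m_r$, when $y$ vanishes on $N_t$ and is known at the end of epoch $t-1$. Define
$$\Phi(m)=\sum_{v\in V_t}\varphi(m_v)+\sum_{t'<t}\ \sum_{v\in V_{t'}\setminus V_{t'+1}}\varphi\big(m_v^{(t')}\big),\qquad\Phi_t=\Phi(m^{(t)}),$$
so that $\Phi(\bar m)=\Phi_{t-1}$. Define also
$$\mathcal H_t=\sum_{t'\le t}\big[H_{E_{t'}}(m^{(t')})-H_{O_{t'}}(\bar m^{(t')})\big],\qquad M_t=\sum_{t'\le t}|m^{(t')}|^2,\qquad\Psi_t=\sum_{v\in V_t}h_t(v)|m_v^{(t)}|^2.$$
All these quantities are zero for $t=0$. Lemma 12 gives $\Phi(m_r)\le L+o(n)$ in every round.

In Steps 1 and 2 we assume that so far
$$L\le\sqrt\kappa\,n.\tag{8}$$
Step 3 proves this by induction on the rounds. Under (8) we have $|m_r|^2\le C\sqrt\kappa\,n$, and hence $T_{E_t}(m_r)\le C\kappa^{1/4}|m_r|^2$.

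**Step 1: edges that have disappeared.** Let $X_0^a$ be machine $a$'s share of $X_0$. Throughout epoch $t$,
$$X(\pi,E^a\setminus E_t)\le X_0^a+\sum_{t'<t}\hat H_{E^a_{t'}\setminus E_{t'+1}}(m^{(t')})+C(w)K^{-3}n+o(n).\tag{9}$$
For $t=1$ this is monotonicity, since the published vectors put no constraint on $Y_0$. For $t\ge2$, everything that the machine says in epoch $t$ depends only on $E_t^a$ and on public information. So the left side keeps the value that it had at the end of epoch $t-1$, when pairs that had not yet appeared played no role. Apply Lemma 11 at that moment, with $R=E_{t-1}^a$ and $F=R\setminus E_t$. The machine then agreed, so Lemma 8 lets us replace its mean by $m^{(t-1)}$. This proves (9) by induction.

At the end of epoch $t$, apply Lemma 11 with $F=R=E_t^a$, and sum over the machines. We obtain
$$\Phi_t\lesssim L\lesssim2\kappa n+\mathcal H_t+C\kappa^{1/4}M_t.\tag{10}$$

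**Step 2: the potential.** Let $m$ be $\bar m$ or some $m_r$ in epoch $t$. Let $m'$ be a later $m_{r'}$ in that epoch, and put $y=m'-m$. Let $U$ be the lives where $|m_v|$ or $|m'_v|$ exceeds $\rho$. By (8), $|U|\le Cw^2\sqrt\kappa\,n\le\kappa^{1/4}n$. Expand $\varphi$ around $m$. The linear term is $o(n)$ by (6), so (5) gives
$$\Phi(m')-\Phi(m)\ge R_U(y)+\frac\beta2\sum_vh_t(v)|y_v|^2+\frac{\beta\gamma}2|y|^2-o(n).\tag{11}$$

The difference $H_F(y)-H_F^\circ(y)$ equals $\frac1n\sum_{uv\in F}(x_u^\top Dx_v)(y_u^\top Dy_v)$. By Lemma 10(i) we may replace $x$ by $m'$. The difference is thus at most $C|m'|^2|y|^2/n+o(n)\le C\sqrt\kappa\,|y|^2+o(n)$. Together with Lemma 9(i), this shows that every fixed $F\subseteq E_t$ satisfies
$$H_F(m'-m)\le\Phi(m')-\Phi(m)-\frac{\beta\gamma}4|m'-m|^2+o(n).\tag{12}$$

Now take $y=m^{(t)}-\bar m$. All machines agree at the ends of epochs $t-1$ and $t$. By Lemmas 8 and 10(ii), both $H_{O_t}(x-\bar m,\bar m)$ and $H_{O_t}(x-m^{(t)},\bar m)$ are negligible. Hence so is $H_{O_t}(y,\bar m)$. Expanding $H_{E_t}(\bar m+y)$ and using (6), we get
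$$\mathcal H_t-\mathcal H_{t-1}\lesssim H_{E_t}(y)+\frac1{\sqrt n}\sum_{v\in N_t,\,u\in V_t\setminus N_t}W_{uv}\,y_v^\top D\bar m_u-\frac{|N_t|}{2n}|D\bar m|^2.$$
As before, replacing $W$ by $G$ costs $C\sqrt\kappa\,(|y|^2+|\bar m|^2)+o(n)$. For fixed advice, $\bar m$ does not depend on the pairs in $E_t\setminus O_t$. We can therefore use Lemma 9(ii), or Lemma 9(i) if $t=1$. With (11), it gives
$$\mathcal H_t-\mathcal H_{t-1}\lesssim\Phi_t-\Phi_{t-1}-\frac\beta2\sum_vh_t(v)|y_v|^2+\frac\beta2(1-\gamma)\tau|\bar m|^2.$$

Since $h_t=h_{t-1}-\tau$ on $V_{t-1}$, relation (6) also gives
$$\Psi_t=\Psi_{t-1}-\tau|m^{(t-1)}|^2+\sum_vh_t(v)|y_v|^2+o(n),$$
where $m^{(0)}=0$. So, up to a negligible error, the potential $\mathcal H_t-\Phi_t+\frac\beta2\Psi_t$ decreases by at least $\frac\beta2\gamma\tau|m^{(t-1)}|^2$ in epoch $t$. Summing, and using $\Psi_t\ge\tau|m^{(t)}|^2$, we find
$$\mathcal H_t\lesssim\Phi_t-\frac\beta2\gamma\tau M_t.\tag{13}$$
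For large $w$, (10), (13) and $\Phi_t\le CM_t$ show that at the end of epoch $t$,
$$M_t\le Cw\kappa n,\qquad L\le Cw\kappa n.\tag{14}$$
The constant does not depend on $t$.

**Step 3: rounds inside an epoch.** Initially $L\le\kappa n$. Suppose that $L\le\sqrt\kappa\,n/2$ up to round $r$ of epoch $t$, and that this round's action is a publication or a batch. Then (8) still holds after the action. Put $m=m_{r+1}$. We show that now $L\le Cw^3\kappa n$, which closes the induction for large $w$.

The machines need not agree at this moment, so we use the order in which they spoke. Let $j$ be the largest index $i_{r'}$ so far in this epoch. For $a\le j$, let $r_a$ be the last round $r'\le r$ with $i_{r'}\ge a$, and put $y_a=m_{r_a}$. Put $y_{j+1}=\bar m$. For machines $a\le j$, put $z_a=m^a_{r_a}$.

Such a machine agrees in rounds $r_{a+1},\dots,r_j$. In round $r_a$ it either agrees or publishes $z_a$, and it is silent in all later rounds. If round $r_a$ contains a batch, that batch is the latest one, and its total effect is negligible. We bound the machine's exposure by Lemma 11 in round $r_a$.

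Machines $a>j$ have been silent throughout the epoch. For them we use Lemma 11 at the end of epoch $t-1$; if $t=1$, their exposure is zero. Together with (9), this gives
$$L\lesssim2\kappa n+\mathcal H_{t-1}+C\kappa^{1/4}M_{t-1}+\sum_{a\le\min(j,K)}\big[\hat H_{E_t^a}(z_a)-H_{O_t^a}(\bar m)\big].\tag{15}$$
Different machines publish in different rounds, so (6) and (7) imply
$$\sum_a|z_a-y_a|^2+\sum_a|y_a-y_{a+1}|^2\lesssim2|m|^2.\tag{16}$$

To bound the cubic terms, we use the pathwise Doob inequality [2]. For real numbers $u_0=0,u_1,\dots,u_s$ with running maxima $\bar u_i$, it states that
$$\bar u_s^2\le4u_s^2-4\sum_{i<s}\bar u_i(u_{i+1}-u_i).$$
Apply it to every entry of the sequences $\pm m_{r'}$ in this epoch, and sum. By (6), the last term contributes $o(n)$. With (16), the vector $z_v^*=\max_a|z_{a,v}|$ therefore satisfies $|z^*|^2\lesssim C|m|^2$. Hence
$$\sum_aT_{E_t^a}(z_a)\le C|z^*|^3/\sqrt n\lesssim C\kappa^{1/4}|m|^2.$$

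For the quadratic terms, expand $H_{E_t^a}(z_a)$ along the sequence
$$\bar m=y_{j+1},\ y_j,\ \dots,\ y_{a+1},\ z_a.$$
A move from $y$ to $y'$ contributes $H_{E_t^a}(y'-y)+2H_{E_t^a}(y'-y,y)$. Every point after $\bar m$ is within $K^{-3}\sqrt n$ of machine $a$'s own mean in the corresponding round. By Lemmas 8 and 10(ii), every cross term after the first is therefore at most $CK^{-3}n+o(n)$. The same holds for the part of the first cross term that comes from $O_t^a$, by agreement at the end of epoch $t-1$.

By Lemma 8, the remaining parts of the first cross terms sum to at most $C|\bar m||m|+o(n)$ over $a<j$, and the one for $a=j$ is negligible. By Lemma 8 and (16), the terms $H_{E_t^a}(z_a-y_{a+1})$ have negligible sum. Also $H_{E_t^a}(\bar m)\le H_{O_t^a}(\bar m)$, because $\bar m$ vanishes on $N_t$.

Write $E_t^{<i}=\bigcup_{a<i}E_t^a$. Up to a negligible error, the sum in (15) is thus at most
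$$\sum_{i=1}^jH_{E_t^{<i}}(y_i-y_{i+1})+C|\bar m||m|+C\kappa^{1/4}|m|^2.$$
Apply (12) to each of these increments, and with $F=\emptyset$ to $m-y_1$. The increments are orthogonal by (6). Using (13) for epoch $t-1$, we obtain
$$\Phi(m)\lesssim L\lesssim\Phi(m)+2\kappa n-\frac{\beta\gamma}4\big(|m|^2-|\bar m|^2\big)+C|\bar m||m|+C\kappa^{1/4}|m|^2.$$
By (14), $|\bar m|^2\le Cw\kappa n$. Comparing the two ends of the display gives $|m|^2\le Cw^3\kappa n$. Since $\Phi(m)\le C(M_{t-1}+|m|^2)$, it then gives $L\le Cw^3\kappa n$, as required.

So (14) holds at the end of the window. The algorithm's own transcript is a function of the extended one, and monotonicity proves (a). ∎

### B.5 Proof of Proposition 6(b)

Let $\zeta$ be a small constant, independent of $w$. A short life is present in at most $w/\tau$ epochs. We can therefore merge the machines into at most $Cw$ groups such that, for each group $a$, the set $R=E^a\setminus Y_0$ has maximum degree at most $\zeta n$.

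Treat one group as a single machine, and consider a different extension. First perform all of the algorithm's probes, obtaining the transcript $\pi$. By (a), $L\le Cw\kappa n$ with $\nu$-probability $1-o(1)$. In the next round $r$, let the group publish $z=\mathbb E_\nu[x\mid\mathcal F_r,W_R]$.

Lemma 8 gives $\hat H_F(z)\le C\sqrt\zeta\,|z|^2+o(n)$ for every fixed $F\subseteq R$. By Lemma 11 with $F=R$, and by (2), the publication raises $L$ by at most $\kappa n+C\sqrt\zeta\,|z|^2+o(n)$. Lemma 12 now gives
$$c|z|^2\le Cw\kappa n+C\sqrt\zeta\,|z|^2+o(n).$$
For small $\zeta$, it follows that $|z|^2\le Cw\kappa n$.

For $j\ge1$, no probe in $\pi$ involves both $Y_0$ and $Y_j$. Additivity and Lemma 11 therefore give
$$X(\pi,Y_j^a)=X(\pi,Y_0^a\cup Y_j^a)-X(\pi,Y_0^a)\le\hat H_{Y_j^a}(z)+o(n).$$
The sets $Y_j^a$ are disjoint subsets of $R$. So the sum over $j$ is at most $C\sqrt\zeta\,|z|^2+o(n)\le Cw\kappa n$. Summing over the groups proves (b), and completes the proof of Proposition 6. ∎

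## References

[1] E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.

[2] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, and J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.

[3] R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[4] N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.

[5] A. Anagnostopoulos, R. Kumar, M. Mahdian, E. Upfal, and F. Vandin. Algorithms on evolving graphs. *ITCS*, 2012.

[6] A. Anagnostopoulos, J. Łącki, S. Lattanzi, S. Leonardi, and M. Mahdian. Community detection on evolving graphs. *NIPS*, 2016.

[7] J. Banks, C. Moore, J. Neeman, and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. *COLT*, 2016.

[8] P. Barucca, F. Lillo, P. Mazzarisi, and D. Tantari. Disentangling group and link persistence in dynamic stochastic block models. arXiv:1701.05804.

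[9] S. Basu, M. Mukherjee, L. Oettershagen, and S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[10] M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[11] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[12] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[13] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[14] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[15] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

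[16] J. Geanakoplos and H. Polemarchakis. We can't disagree forever. *J. Econ. Theory*, 1982.

[17] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, and L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 2016.

[18] S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*, 2017.

[19] V. Jain, F. Koehler, J. Liu, and E. Mossel. Accuracy-memory tradeoffs and phase transitions in belief propagation. *COLT*, 2019.

[20] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[21] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[22] E. Mossel, J. Neeman, and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

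[23] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[24] D. Thouless, P. Anderson, and R. Palmer. Solution of "Solvable model of a spin glass". *Philosophical Magazine*, 1977.

[25] R. van Handel. On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.*, 2017.

[26] Y. Wu, M. Bateni, A. Linhares, F. Almeida, A. Montanari, A. Norouzi-Fard, and J. Tardos. Streaming belief propagation for community detection. *NeurIPS*, 2021.

[27] S.-Y. Yun, M. Lelarge, and A. Proutiere. Streaming, memory limited algorithms for community detection. *NIPS*, 2014.
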